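# The Price of Joint Training: Exact Rates for Deep ReLU Networks with Weight Decay in High Dimensional Factor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper measures what is lost when a neural network learns latent factors and a regression function together. We consider $p$ covariates driven by $r$ bounded pervasive factors and independent idiosyncratic components. The noisy response depends on the factors through a $\beta$-smooth function. The estimator is a ReLU network of any fixed depth, fitted to the raw covariates by least squares with weight decay and unpenalized biases.

Suppose that the factor density is bounded below on some cube, that $3/2\le\beta<(r+3)/2$, and that $p\ge n^2$. We show that the best worst-case squared error of this estimator has exact order $n^{-2\beta/(2\beta+r+3)}$ at every depth. No choice of widths or penalty does better. Wide networks attain this order for all small penalties, including the minimum norm interpolation limit. Pre-training a projection gives the rate $n^{-2\beta/(2\beta+r)}$ up to logarithms, so joint training costs three dimensions. When $p\ge n^3$, we prove a polynomial loss for every $\beta>0$. If also $r\le2\beta$, the same lower bound holds for radial functions, although their compositional dimension is one.

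## 1 Introduction

Deep learning is usually carried out end to end. One network receives the raw inputs, all its weights are fitted together, and a penalty on their size controls overfitting. The network is expected to discover whatever low dimensional structure the data possess. This paper tests that expectation in the factor model, where the structure is explicit and the optimal rate is known.

### 1.1 Nonparametric factor regression

Let $x=Bf+u\in\mathbb R^p$ and $y=m^*(f)+\varepsilon$, where $f\in\mathbb R^r$ is unobserved. If $f$ were observed, the minimax rate for a $\beta$-smooth $m^*$ would be $n^{-2\beta/(2\beta+r)}$ (Stone, 1982).

The FAR-NN estimator of Fan and Gu (2024) attains this rate for $\beta\ge1$, up to logarithms and a term of order $1/p$. It feeds a network with a frozen, pre-trained diversified projection of $x$ (Fan and Liao, 2022). It also inherits the faster rates of deep networks for compositional functions (Schmidt-Hieber, 2020; Kohler and Langer, 2021).

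### 1.2 Neural networks with weight decay

The complexity of a wide network is governed by the size of its weights (Neyshabur et al., 2015; Bach, 2017). With observed factors and $\beta<(r+3)/2$, a Rademacher complexity argument gives the upper bound $n^{-2\beta/(2\beta+r+3)}$ for norm-constrained networks (Yang and Zhou, 2023). In that setting the bound is loose, since regularized shallow networks are minimax optimal up to logarithms (Yang and Zhou, 2024). Penalizing the weights is therefore not in itself a source of loss.

### 1.3 The problem under study

Fan and Gu (2024) ask whether the projection can be trained together with the network. Their simulations favor freezing it. Their theoretical evidence concerns linear minimum norm interpolation of pure noise, for which they prove a risk lower bound of order $r/n+n/p$. That bound shows no loss once $p\ge n^2$. It also leaves open what happens with nonlinear networks, depth, or a tuned penalty. We ask for the rate of a jointly trained network when all three are allowed.

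### 1.4 Contributions of the paper

We work with fixed depth, pervasive factors, independent idiosyncratic components and nondegenerate response noise. The lower bounds also require a factor density bounded below on some cube.

We first prove an oracle-type inequality for jointly trained networks with small weight decay. It allows any factor distribution on a cube and includes exact interpolation. For wide networks, $\beta<(r+3)/2$ and $p\ge n^2$, it gives the rate $n^{-2\beta/(2\beta+r+3)}$.

We then prove a lower bound that holds simultaneously for all widths and all penalties. For $3/2\le\beta<(r+3)/2$ it matches the upper bound with no logarithmic gap. The loss remains as $p\to\infty$, when the factors become perfectly recoverable. It concerns global minimizers, so better optimization cannot remove it.

Finally, we show that joint training impairs adaptation to compositional structure. The table summarizes the lower bounds for $p\ge n^3$.

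| Regression function | FAR-NN, up to logarithms ($\beta\ge1$) | Lower bound for joint training |
|---|---|---|
| $\beta$-smooth | $n^{-2\beta/(2\beta+r)}$ | $n^{-2\beta/\{2\beta+r+(3\wedge2\beta)\}}$ |
| radial, with a $\beta$-smooth link | $n^{-2\beta/(2\beta+1)}$ | $n^{-2\beta/\{2\beta+3+(r\wedge2\beta)\}}$ |

**Organization.** Section 2 gives the model, Section 3 the estimator, and Section 4 the results. Related work, limitations and all proofs follow in the supplemental material.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a matrix, $|W|$ is the entrywise absolute value. For a set, $|E|$ is the Lebesgue measure. Let $\sigma(h)=h\vee0$ and $h_-=(-h)\vee0$, so that $\sigma(h)=h+h_-$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $r$, the depth $L$, the smoothness $\beta$ and the conditions of Section 4. All statements are for $n$ larger than such a constant.

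## 2 Model

### 2.1 High dimensional factor regression

We observe $n$ independent copies $(x_i,y_i)$ of

$$x=Bf+u,\qquad y=m^*(f)+\varepsilon, \tag{2.1}$$

where $f\in\Omega=[-1,1]^r$ and $\|m^*\|_\infty\le1$. Sup norms are taken over $\Omega$. The error of a predictor is

$$\|\hat m-m^*\|_2^2=\mathbb E_{f,u}|\hat m(x)-m^*(f)|^2 .$$

Let $\mathcal F_{r,\beta}$ be the unit Hölder ball on $\mathbb R^r$. With $k=\lceil\beta\rceil-1$, its members have derivatives up to order $k$ bounded by one, and those of order $k$ are $(\beta-k)$-Hölder with constant one.

### 2.2 ReLU neural networks

A network with $L\ge1$ hidden layers of widths $d_1,\dots,d_L\ge1$ is a function

$$F(z)=W_{L+1}\,\sigma\big(W_L\cdots\sigma(W_1z+b_1)\cdots+b_L\big)+b_{L+1}.$$

Its product norm is $\Pi=\prod_{\ell=1}^{L+1}\|W_\ell\|_F$. We use the input $z=x/\sqrt p$. Any other scaling only changes the meaning of the penalty level below.

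## 3 Methodology

### 3.1 Joint training with weight decay

For $\lambda>0$, a *jointly trained network* $\hat F$ is any minimizer of

$$\frac1n\sum_{i=1}^n\{y_i-F(z_i)\}^2+\lambda\sum_{\ell=1}^{L+1}\|W_\ell\|_F^2 \tag{3.1}$$

over networks of the given depth and widths. For $\lambda=0$, it is any interpolating network that minimizes $\sum_\ell\|W_\ell\|_F^2$. The predictor is $\hat m(x)=\hat F(x/\sqrt p)$.

By positive homogeneity, the layers can be rescaled to have equal norms. Hence (3.1) is equivalent to minimizing

$$\frac1n\sum_{i=1}^n\{y_i-F(z_i)\}^2+\lambda(L+1)\,\Pi^{2/(L+1)}. \tag{3.2}$$

### 3.2 Idiosyncratic components as memory

The following informal account explains the rates.

When $p\gg n$, the vectors $u_i/\sqrt p$ are nearly orthonormal. A linear function of norm about $\|e\|$ can then fit any residual vector $e\in\mathbb R^n$ while barely changing predictions at new points. A ReLU unit does this job efficiently only if it is active on almost the whole sample. Units that create curvature must therefore be paid for separately.

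A signal of amplitude $\sqrt\delta$ adds only about $\sqrt n\,\delta$ to $\|y\|$. The network will memorize the signal unless learning it costs less than this. For one hidden layer, a generic signal at frequency $K$ costs $\sqrt\delta\,K^{(r+3)/2}$. Setting $\delta=K^{-2\beta}$ gives $K^{2\beta+r+3}\asymp n$.

Later layers are handicapped further. The first layer devotes most of its norm to memorization, so the factors reach them attenuated by $\sqrt\delta$.

## 4 Theory

**Condition 1 (Pervasiveness).** The eigenvalues of $B^\top B/p$ lie between two positive constants.

**Condition 2 (Idiosyncratic components and noise).** The variables $f,u_1,\dots,u_p,\varepsilon$ are independent. The coordinates $u_j$ and the noise $\varepsilon$ are centered, with sub-Gaussian norms bounded by a constant. Each $u_j$ has variance one, and the variance of $\varepsilon$ is bounded below by a positive constant.

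**Condition 3 (Local density).** On some fixed cube $Q_0\subset\Omega$, the law of $f$ dominates a positive constant times Lebesgue measure.

Condition 3 is used only for the lower bounds.

### 4.1 Upper bound for jointly trained networks

For a shallow network $g^*(f)=b+\sum_{k=1}^Na_k\sigma(w_k^\top f+b_k)$, let $V(g^*)=\sum_k|a_k|\|w_k\|$.

**Theorem 1 (Oracle-type inequality).** *Assume Conditions 1 and 2. There are positive constants $c_1,c_2,c_3$ with the following property. Fix a shallow network $g^*$ with fewer than $d_1$ units, and suppose that*

$$\delta=\|g^*-m^*\|_\infty^2+\frac{V(g^*)}{\sqrt n}+\sqrt{\frac np}+\frac{(\log n)^{c_1}}n\le c_2. \tag{4.1}$$

*Then, for each $t>0$, with probability at least $1-e^{-t}-c_3/n$, every jointly trained network with $0\le\lambda\le c_2n^{-1/(L+1)}$ satisfies*

$$\|\hat m-m^*\|_2^2\le c_3(1+t)\,\delta .$$

The first two terms of $\delta$ are those of a shallow network with a variation penalty at level $n^{-1/2}$. They appear even when $\lambda=0$.

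**Corollary 1 (Rate of convergence).** *Assume Conditions 1 and 2. Let $0<\beta<(r+3)/2$ and $\delta_n=n^{-2\beta/(2\beta+r+3)}$. If $m^*\in\mathcal F_{r,\beta}$, $d_1\ge n$ and $p\ge n/\delta_n^2$, the conclusion of Theorem 1 holds with $\delta\lesssim\delta_n$.*

### 4.2 Lower bound for jointly trained networks

**Theorem 2 (The price of joint training).** *Assume Conditions 1–3 and let $\beta>0$. Put $\kappa=3$ if $L=1$ and $\kappa=3\wedge2\beta$ if $L\ge2$, and let*

$$\delta_n=n^{-2\beta/(2\beta+r+\kappa)}.$$

*There are positive constants $c_1,c_2$ and a function $m^*\in\mathcal F_{r,\beta}$, depending on $n$, such that the following holds whenever $p\ge c_1n/\delta_n^2$. With probability at least $1-c_1/n$, every jointly trained network of depth $L$, for all widths and all $\lambda\ge0$, satisfies*

$$\|\hat m-m^*\|_2^2\ge c_2\,\delta_n .$$

The requirement on $p$ always holds if $p\ge n^3$. It holds for $p\ge n^2$ when $\beta<(r+3)/2$. The bound is simultaneous, so it covers tuning by cross-validation or by an oracle.

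Together, Corollary 1 and Theorem 2 identify the rate as $n^{-2\beta/(2\beta+r+3)}$ at every fixed depth when $3/2\le\beta<(r+3)/2$. For one hidden layer they do so for all $\beta<(r+3)/2$.

### 4.3 Lower bound under compositional structure

Consider $m^*(f)=\varphi(\|f\|^2)$ with $\varphi\in\mathcal F_{1,\beta}$. The inner function is a polynomial, so for $\beta\ge1$ FAR-NN attains the univariate rate $n^{-2\beta/(2\beta+1)}$ up to logarithms.

**Theorem 3 (Loss of adaptivity).** *Assume Conditions 1–3 and let $\beta>0$. Put $r'=r$ if $L=1$ and $r'=r\wedge2\beta$ if $L\ge2$. The statement of Theorem 2 holds with*

$$\delta_n=n^{-2\beta/(2\beta+3+r')}$$

*and with $m^*(f)=\varphi(\|f\|^2)$ for some $\varphi\in\mathcal F_{1,\beta}$.*

When $r\le2\beta$, this is slower than the minimax rate with no structure at all. For example, with four factors and $\beta=2$, pre-training gives $n^{-4/5}$ up to logarithms and joint training gives $n^{-4/11}$.

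---

# Supplemental Material

## A Detailed related works

**Interpolation in factor models.** In linear regression, many weak noise directions act as an implicit ridge penalty (Bartlett et al., 2020; Kobak et al., 2020). Bunea et al. (2022) show that linear interpolation can be competitive with principal component regression in factor models. Shamir (2022) uses nearly orthogonal noise to identify the objective that an interpolator implicitly minimizes. The view of noise as memory comes from this literature. Ghorbani et al. (2020) show that covariate noise harms kernel methods. Our results concern fully trained nonlinear networks and their nonparametric rates.

**Norm-controlled networks.** The reduction to (3.2) is standard (Neyshabur et al., 2015). Golowich et al. (2018) exploit the fact that norm constraints can force a layer to be nearly of rank one, and Lemma 3 is related in spirit. Under a related product norm, a second hidden layer reduces the cost of approximating smooth functions (arXiv:2612.20642). A lower bound for shallow networks therefore need not extend to deep ones.

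Nakhleh and Nowak (2026) study the complexity of deep variation classes. We need only a crude entropy estimate, which we derive by standard chaining. Radial functions were used against shallow networks by Eldan and Shamir (2016). Our choice of coefficients in Lemma 7 follows the partial coloring method of Gluskin (1989).

## B More discussions

**Inexact optimization.** The lower bound proofs compare $\hat F$ only with networks that are affine on the training inputs. For $\lambda>0$, they therefore apply to any network whose objective (3.1) is no larger than that of the best such network.

**A trainable projection.** The lower bounds also hold when a penalized, trainable linear layer precedes the network. To see this, include that layer in $\Pi$ and merge it with $W_1$. The proofs use only upper bounds on the normalized layer norms, and the exponent in (3.2) becomes $2/(L+2)$.

**Limitations.** The bounds do not match when $\beta\ge(r+3)/2$, or when $L\ge2$ and $\beta<3/2$. We do not treat $p\asymp n$, growing depth, penalized biases, early stopping or dropout.

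## C Technical lemmas

Put $A=B/\sqrt p$ and $\xi_i=u_i/\sqrt p$, so that $z_i=Af_i+\xi_i$. Let $\Xi$ have rows $\xi_i^\top$, and let the columns of $U$ be an orthonormal basis for the range of $A$.

A function of $f$ is identified with its vector of values at $f_1,\dots,f_n$, and a network with its values at $z_1,\dots,z_n$. For $q\in\mathbb R^n$ let $\|q\|_n=\|q\|/\sqrt n$. We write $\mathbb P_n$ for the empirical measure and $\mathcal N$ for covering numbers. Dudley's inequality, Sudakov's inequality and sub-Gaussian tail bounds are used as in Vershynin (2018).

### C.1 Covering numbers

Let $\mathcal B_0$ consist of the affine functions on $\Omega$ with gradient of norm at most one, and let

$$\mathcal B_\ell=\Big\{b+\sum_ka_k\sigma(h_k):\ b\in\mathbb R,\ \sum_k|a_k|\le1,\ h_k\in\mathcal B_{\ell-1}\Big\}.$$

These classes are convex, symmetric and increasing in $\ell$, and their members are 1-Lipschitz. We interpret $0\cdot\mathcal B_\ell$ as the constants.

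Each member is a difference of two convex 1-Lipschitz functions. This follows by induction from $\sigma(h-h')=h\vee h'-h'$.

Put $\mathcal B^\circ=\{h\in\mathcal B_L:\|h\|_\infty\le3\sqrt r\}$. This class contains every member of $\mathcal B_L$ that vanishes somewhere in $\Omega$.

For $\Delta\in\{1,\frac12,\frac14,\dots\}$, partition $\Omega$ into cubes of side $\Delta$. Let $P_\Delta$ be the orthogonal projection of $\mathbb R^n$ onto vectors that are constant on each cube. Given $\alpha\in(0,1]$, define

$$\mathcal S=\{q\in\mathbb R^n:\ \|q\|_n\le1,\ \|q-P_\Delta q\|_n\le\Delta^\alpha\text{ for all }\Delta\}.$$

Let $\mathcal D_0=\{0\}$, and let $\mathcal D_\ell$ be the absolutely convex hull of

$$\mathcal E_\ell=\mathcal D_{\ell-1}\cup\big(\mathcal S\cap\{(l+q)_-:\ l\text{ affine},\ q\in\mathcal D_{\ell-1}\}\big).$$

Then $\mathcal D_\ell\subset\mathcal S$. Write $[q]_\ell=\inf\{s>0:q\in\{\text{affine functions}\}+s\mathcal D_\ell\}$, which is sublinear and symmetric in $q$. Since $\sigma(h)=h+h_-$, the definition gives

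$$h_-\in s\mathcal S\quad\Longrightarrow\quad[\sigma(h)]_\ell\le2[h]_{\ell-1}+s. \tag{C.1}$$

**Lemma 1.** *The following bounds hold for $0<s\le1$.*

*(i) For some $a_0=a_0(r,L,\alpha)<2$, uniformly in the points $f_i$,*
$$\log\mathcal N(s,\mathcal D_L,\|\cdot\|_n)\lesssim s^{-a_0}\log(en).$$

*(ii) For some $a=a(r,L)\in[1,2)$,*
$$\log\mathcal N(s,\mathcal B^\circ,\|\cdot\|_\infty)\lesssim s^{-a}.$$

*Proof.* (i) Suppose the bound holds for $\mathcal D_{\ell-1}$ with exponent $a'\in[3/2,2)$. This is trivial for $\ell=1$.

Vectors in $\mathcal S$ have entries bounded by $\sqrt n$. For fixed $q$, the class $\{(l+q)_-\wedge\sqrt n\}$ has pseudo-dimension at most $r+1$. Its log covering number is therefore $O(\log(en/s))$ (Anthony and Bartlett, 1999, Theorem 12.2). Letting $q$ range over a net shows that $\mathcal E_\ell$ also satisfies the bound with exponent $a'$.

The set $(I-P_\Delta)\mathcal E_\ell$ has radius at most $\Delta^\alpha$. For a standard Gaussian vector $G$, Dudley's inequality gives

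$$\mathbb E\sup_{q\in\mathcal E_\ell}n^{-1/2}|\langle G,(I-P_\Delta)q\rangle|\lesssim\Delta^{\alpha(1-a'/2)}\sqrt{\log(en)}.$$

The supremum over $\mathcal D_\ell$ is the same. Apply Sudakov's inequality to $(I-P_\Delta)\mathcal D_\ell$ and a volume bound to $P_\Delta\mathcal D_\ell$. This yields

$$\log\mathcal N(s,\mathcal D_\ell,\|\cdot\|_n)\lesssim s^{-2}\Delta^{\alpha(2-a')}\log(en)+\Delta^{-r}\log(e/s).$$

Taking $\Delta\asymp s^{1/r}$ gives the exponent $\frac32\vee\{2-\alpha(2-a')/r\}<2$.

(ii) Take $\alpha=1$. For $h\in\mathcal B_{\ell-1}$, either $\sigma(h)=0$ or $h_-\in2\sqrt r\,\mathcal S$. By (C.1) and induction, $[h]_L\lesssim1$ on $\mathcal B_L$. So the bound in (i) holds for $\mathcal B^\circ$ on any set of points, because the affine parts form a bounded set of dimension at most $r+1$.

If $d$ points are shattered with margin $s$, then $\mathcal B^\circ$ has $e^{cd}$ members that are $cs$-separated on them. Hence $d\lesssim s^{-a_0}\log(ed)$, and so $d\lesssim s^{-a_0}\log(e/s)$.

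A bounded class with fat-shattering dimension $d$ at scale $s/4$ has sup-norm entropy $O((d+1)\log^2(eM/s))$ at scale $s$ on any $M$ points (Anthony and Bartlett, 1999, Theorem 12.8). Apply this on a grid with $M\asymp s^{-r}$ points and use the Lipschitz property. A slightly larger exponent absorbs the logarithms. ∎

From now on $\alpha=1-a/2$.

### C.2 An event of high probability

Choose a dyadic $\Delta_0\asymp(\log n)^{-C_0}$, with $C_0\ge1$ a large constant, and put $\Lambda=\Delta_0^{-r}+\log n$. The constant $c_1$ in Theorem 1 is chosen so that $\Lambda\le(\log n)^{c_1}$.

Let $P$ project onto the span of the affine functions and the range of $P_{\Delta_0}$. Define

$$v=\frac{(I-P)\varepsilon}{\|(I-P)\varepsilon\|},\qquad\rho(E)=\min_{\pm}\sum_{i:\ f_i\in E,\ \pm v_i>0}v_i^2 .$$

Under Condition 3, let $Q$ be the cube concentric with $Q_0$ and of half its side.

**Lemma 2.** *Assume Conditions 1 and 2 and $p\ge n$. With probability at least $1-C/n$, the following hold.*

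*(a) The matrix obtained by stacking $\Xi$ and $U^\top$ has all $n+r$ singular values in $[1-\eta,1+\eta]$, where $\eta=C\sqrt{n/p}$.*

*(b) $\|\varepsilon\|\asymp\sqrt n$ and $\|P\varepsilon\|^2\lesssim\Lambda$.*

*(c) For $E=\Omega$, and also for $E=Q$ under Condition 3, all $h\in\mathcal B^\circ$ and $s>0$ satisfy*

$$(\mathbb P+\mathbb P_n)(E\cap\{h\le-s\})\lesssim\rho(E\cap\{h\le0\})+\frac{\Lambda+s^{-a}}n. \tag{C.2}$$

*(d) $|\langle v,q\rangle|\le[q]_L/\log n$ for all $q\in\mathbb R^n$.*

*Proof.* (a) The matrices $\sqrt p\,\Xi^\top$ and $\sqrt p\,\Xi U$ have independent isotropic sub-Gaussian rows. Theorem 4.6.1 of Vershynin (2018) gives $\|\Xi\Xi^\top-I\|+\|\Xi U\|\lesssim\sqrt{n/p}$ with probability at least $1-4e^{-n}$. This controls the Gram matrix of the stack.

(b) This is standard concentration, since $P$ is independent of $\varepsilon$ and has rank $O(\Lambda)$.

(c) For a fixed event $H$, Chernoff's bound gives, with probability at least $1-2e^{-t}$,

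$$\mathbb P_n(H)\le2\mathbb P(H)+Ct/n,\qquad\mathbb P(H)\le2\mathbb P_n(H)+Ct/n. \tag{C.3}$$

It suffices to treat dyadic $s\le1$. Approximate $h$ within $s/2$ by a member $h'$ of a net from Lemma 1(ii), and put $E'=E\cap\{h'\le-s/2\}$. Then

$$E\cap\{h\le-s\}\subset E'\subset E\cap\{h\le0\}.$$

Condition 2 implies $\mathbb P(\pm\varepsilon\ge c)\ge c$ for some $c>0$. Apply (C.3) to $E'$ and to $E'\cap\{\pm\varepsilon\ge c\}$ with $t=Cs^{-a}+\log n$. Take a union bound over the nets and scales. For both signs,

$$(\mathbb P+\mathbb P_n)(E')\lesssim\mathbb P_n(E'\cap\{\pm\varepsilon\ge c\})+t/n.$$

By (b), only $O(\Lambda)$ indices have $|(P\varepsilon)_i|>c/2$. At every other index, $\pm\varepsilon_i\ge c$ implies $\pm v_i\gtrsim n^{-1/2}$. This proves (C.2).

(d) Condition on the factors. The set $(I-P)\mathcal D_L$ has radius at most $\Delta_0^\alpha$. Lemma 1(i), the tail form of Dudley's inequality and (b) give

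$$\sup_{q\in\mathcal D_L}|\langle v,q\rangle|\lesssim\Delta_0^{\alpha(1-a_0/2)}\sqrt{\log n}.$$

This is at most $1/\log n$ when $C_0$ is large. Finally, $v$ is orthogonal to affine functions. ∎

We work on this event from now on.

### C.3 The slack of a network

For any network $F$, put

$$g(f)=F(Af),\qquad d_i=F(z_i)-g(f_i),\qquad R=(1+\eta)\Pi,\qquad\gamma=1-\frac{\langle v,d\rangle}R .$$

Thus $g$ is what the network has learned and $d$ is what it has memorized. The *slack* $\gamma$ measures how far it falls short of using its whole norm to memorize $v$. If $R=0$, the network is constant and we set $\gamma=0$.

Rescale the layers so that $F/R$ has $\|W_1\|_F\le1/(1+\eta)$ and $\|W_\ell\|_F\le1$ for $\ell\ge2$. For unit $k$ in layer $\ell$ of this normalized network, define:

- $h_{\ell k}(f)$, its pre-activation at input $Af$;
- $\rho_{\ell k}=\rho(\{h_{\ell k}\le0\})$;
- $\nu_{\ell k}$, the norm of row $k$ of $W_\ell$, multiplied by $1+\eta$ when $\ell=1$;
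- $\omega_{\ell k}$, the norm of column $k$ of $W_{\ell+1}$.

Then $\|\nu_\ell\|\le1$ and $\|\omega_\ell\|\le1$. For every nonnegative vector $q$,

$$\big\||W_{\ell+1}|q\big\|\le\sum_k\omega_{\ell k}q_k\le\|q\|. \tag{C.4}$$

Let $\phi_1$ be the vector of row norms of $W_1A$, and put $\phi_{\ell+1}=|W_{\ell+1}|\phi_\ell$. Then $h_{\ell k}\in\phi_{\ell k}\mathcal B_{\ell-1}$ and $g\in R\phi_{L+1}\mathcal B_L$.

**Lemma 3.** *We have $\|d\|\le R$, so $0\le\gamma\le2$. Moreover $\|\phi_\ell\|^2\lesssim\gamma$ for $\ell\le L+1$, and for $\ell\le L$,*

$$\sum_k\omega_{\ell k}^2\rho_{\ell k}\le2\gamma,\qquad\sum_k\nu_{\ell k}^2\rho_{\ell k}\le2\gamma .$$

*Proof.* **Step 1. Little weight remains for the factors.** Let $d_{\ell k}\in\mathbb R^n$ be the change in the output of a unit when the inputs move from $Af_i$ to $z_i$. Let $D_\ell$ have these vectors as rows. Since $\sigma$ is 1-Lipschitz,

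$$\|d\|/R\le\|D_L\|_F\le\dots\le\|D_1\|_F\le\|W_1\Xi^\top\|_F\le1,\qquad\|d_{\ell k}\|\le\nu_{\ell k}.$$

Lemma 2(a) gives $\|W_1\Xi^\top\|_F^2+\|W_1U\|_F^2\le1$. Since $\|d\|/R\ge1-\gamma$, we obtain $\|W_1U\|_F^2\le2\gamma$. Condition 1 and (C.4) now bound every $\|\phi_\ell\|$.

**Step 2. Inactive units memorize inefficiently.** Consider the seminorm

$$\Psi(q)=\max_\pm\sum_i\sigma(\pm v_iq_i).$$

Passing through a ReLU multiplies each coordinate of a perturbation by a number in $[0,1]$. This cannot increase $\Psi$. Hence $\psi_{\ell k}=\Psi(d_{\ell k})$ satisfies $\psi_{\ell+1}\le|W_{\ell+1}|\psi_\ell$ coordinatewise. At the output, $\Psi(d/R)\ge1-\gamma$. By (C.4),

$$1-\gamma\le\sum_k\omega_{\ell k}\psi_{\ell k}\qquad\text{for every }\ell\le L.$$

If $h_{\ell k}(f_i)\le0$, the output of the unit can only increase, so $(d_{\ell k})_i\ge0$. For each sign in the definition of $\Psi$, a set of indices carrying $v^2$-mass at least $\rho_{\ell k}$ therefore contributes nothing. Cauchy–Schwarz gives $\psi_{\ell k}\le\nu_{\ell k}\sqrt{1-\rho_{\ell k}}$. Thus

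$$1-\gamma\le\sum_k\omega_{\ell k}\nu_{\ell k}\sqrt{1-\rho_{\ell k}}\le\Big(1-\sum_k\omega_{\ell k}^2\rho_{\ell k}\Big)^{1/2}\le1-\frac12\sum_k\omega_{\ell k}^2\rho_{\ell k}.$$

The same calculation applies with $\omega$ and $\nu$ interchanged. ∎

The next lemma shows that fitting $v$ through the factors recovers at most half of the slack, up to a negligible term.

**Lemma 4.** *Every network satisfies $|\langle v,g\rangle|\le\frac12R(\gamma+\Lambda/n)$.*

*Proof.* Consider a unit whose pre-activation takes both signs on $\Omega$. Then $h=h_{\ell k}/\phi_{\ell k}\in\mathcal B^\circ$. Integrating (C.2) gives

$$\|h_-\wedge s\|_n^2\lesssim(\rho_{\ell k}+\Lambda/n)\,s^{2-a},\qquad0<s\le3\sqrt r .$$

On a cube of side $\Delta$, the function $h_-$ exceeds its infimum by at most $h_-\wedge\sqrt r\Delta$. Since $\alpha=1-a/2$, it follows that

$$(h_{\ell k})_-\in s_{\ell k}\mathcal S,\qquad s_{\ell k}=C\phi_{\ell k}\sqrt{\rho_{\ell k}+\Lambda/n}.$$

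So $[\sigma(h_{\ell k})]_\ell\le2[h_{\ell k}]_{\ell-1}+s_{\ell k}$ by (C.1). This inequality is trivial for units of constant sign.

Let $T_\ell$ be the Euclidean norm of $([h_{\ell k}]_{\ell-1})_k$. Then $T_1=0$. By (C.4), Cauchy–Schwarz and Lemma 3,

$$T_{\ell+1}\le2T_\ell+\sum_k\omega_{\ell k}s_{\ell k}\le2T_\ell+C\sqrt\gamma\sqrt{\gamma+\Lambda/n}.$$

Hence $[g]_L\lesssim R(\gamma+\Lambda/n)$. Lemma 2(d) completes the proof for large $n$. ∎

## D Proofs of the upper bounds in Section 4.1

### D.1 The slack of a trained network

**Lemma 5.** *Let $g^*$ and $\delta$ be as in Theorem 1, with $c_2$ small. There is an event of probability at least $1-C/n$, not depending on the widths or on $\lambda$, on which the following holds. If $g^*=0$ or $\lambda\le c_2n^{-1/(L+1)}$, every jointly trained network satisfies*

$$R\lesssim\sqrt n,\qquad R\gamma\lesssim\sqrt n\,\delta,\qquad\|g-m^*\|_n^2\lesssim\delta .$$

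*If $g^*=0$ and $L\ge2$, it also satisfies $R\gamma^{3/2}\lesssim\sqrt n\,\delta^{3/2}$.*

*Proof.* Write $V=V(g^*)$. Since $g^*$ is $V$-Lipschitz, $\|(I-P)m^*\|_n\lesssim\sqrt\delta+\Delta_0V$. Apply sub-Gaussian tail bounds to $\langle\varepsilon,(I-P)m^*\rangle$ and $\langle\varepsilon,m^*-g^*\rangle$, and use $\log n\le n\delta$. With probability at least $1-C/n$,

$$|\langle v,m^*\rangle|\lesssim\sqrt n\,\delta,\qquad\|y-g^*\|\le\|\varepsilon\|+C\sqrt n\,\delta. \tag{D.1}$$

**Step 1. An inequality for all networks.** We have $\langle v,\varepsilon\rangle\ge\|\varepsilon\|-\|P\varepsilon\|^2/\|\varepsilon\|$. We also have

$$\langle v,y\rangle\le\|y-F\|+R(1-\gamma)+\langle v,g\rangle.$$

Lemma 4 and (D.1) therefore give

$$\|y-F\|+R(1+\Lambda/n)-\tfrac12R\gamma\ge\|\varepsilon\|-C\sqrt n\,\delta. \tag{D.2}$$

**Step 2. Construct the competitors.** By Lemma 2(a), for any $e\in\mathbb R^n$ there is $w$ with $U^\top w=0$, $\Xi w=e$ and $\|w\|\le\|e\|/(1-\eta)$. Thus $w^\top z_i=e_i$ for all $i$.

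On the training inputs, one unit with a large bias realizes this linear function. In the same way, a scalar can be passed through further layers without changing $\Pi$. A shallow network can be balanced so that $\Pi=\sum_k|a_k|\|w_k\|$.

Let $F^*(z)=g^*(A^+z)$, where $A^+$ is the pseudo-inverse. Its balanced product norm is $\Pi^*\lesssim V$. Also $\|F^*-g^*\|\lesssim V\|\Xi U\|_F\lesssim V$. With $e=y-F^*$, (D.1) gives

$$\|e\|+\Pi^*\le\|\varepsilon\|+C\sqrt n\,\delta .$$

Adding a linear function to $F^*$ produces, for each $s\in[0,1]$, an admissible network with residual norm $(1-s)\|e\|$ and product norm at most $\Pi^*+s\|e\|/(1-\eta)$.

**Step 3. Derive the basic inequality.** We first check that the trained network has $\Pi\ge\Pi^*$. This is trivial if $g^*=0$.

Otherwise compare it in (3.2) with a linear interpolant of $y$, whose norm is $O(\sqrt n)$. For small $c_2$ this gives $\|y-\hat F\|\le\|\varepsilon\|/2$. Then (D.2) gives $\Pi\gtrsim\sqrt n$, whereas $\Pi^*\lesssim\sqrt n\,\delta$.

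No competitor can improve one of the residual norm and the product norm without worsening the other. Taking $s=1$ shows that $\Pi\le\Pi^*+\|e\|/(1-\eta)$. Now choose $s$ so that the norm bound in Step 2 equals $\Pi$. This gives

$$\|y-\hat F\|\le\|e\|-(1-\eta)(\Pi-\Pi^*).$$

Since $\eta\lesssim\delta$, we conclude that $R\lesssim\sqrt n$ and

$$\|y-\hat F\|+R\le\|\varepsilon\|+C\sqrt n\,\delta. \tag{D.3}$$

Comparing (D.2) and (D.3) yields $R\gamma\lesssim\sqrt n\,\delta$.

**Step 4. Bound the in-sample error.** Since $\|d\|\le R$, (D.3) implies $\|y-g\|\le\|\varepsilon\|+C\sqrt n\,\delta$. Squaring gives

$$\|g-m^*\|^2\le2\|P\varepsilon\|\,\|g-m^*\|+C\sqrt n\,|\langle v,g-m^*\rangle|+Cn\delta .$$

The middle term is $O(n\delta)$ by Lemma 4, Step 3 and (D.1). Also $\|P\varepsilon\|^2\lesssim n\delta$. Hence $\|g-m^*\|_n^2\lesssim\delta$.

**Step 5. Exclude intermediate norms.** Let $g^*=0$ and $L\ge2$, and put $s=\Pi/\sqrt n$. Fix a small constant $c_0$. If $s\ge c_0$, then $\gamma\lesssim\delta$ and the last claim follows.

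If $s<c_0$, then (D.2) gives $\|y-\hat F\|\ge\|\varepsilon\|/2$, so $\lambda>0$. Write the penalty in (3.2) as $\lambda's^{2/(L+1)}$. Comparison with the linear interpolant gives $\lambda'\gtrsim1$. Comparison with the zero network, together with (D.1) and (D.2), gives

$$\lambda's^{2/(L+1)}\le\frac{\|y\|^2-\|y-\hat F\|^2}n\lesssim s+\delta .$$

Therefore $s^{2/3}\le C(s+\delta)$, with $C$ independent of $c_0$. For small $c_0$ this forces $s\lesssim\delta^{3/2}$. The claim follows because $\gamma\le2$. ∎

### D.2 Proof of Theorem 1

At a new observation, the Lipschitz property of the layers gives

$$\mathbb E_{f,u}|\hat m(x)-g(f)|^2\le R^2\,\mathbb E\|W_1u\|^2/p\le R^2/p\lesssim\delta^2. \tag{D.4}$$

It remains to pass from $\|g-m^*\|_n$ to $\|g-m^*\|_2$.

Lemmas 3 and 5 show that $g\in M\mathcal B_L$ for the deterministic number $M=C\sqrt{n\delta}$. At some sample point $|g|\le2$, so $g/M\in\mathcal B^\circ$.

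For each dyadic $s\le8\sqrt r$, take an $s$-net of $\mathcal B^\circ$. Apply (C.3) to the sets $\{|Mh'-m^*|>2Ms\}$, with $h'$ in the net. By a union bound, with probability at least $1-e^{-t}$, all these scales satisfy

$$\mathbb P(|g-m^*|>3Ms)\le2\mathbb P_n(|g-m^*|>Ms)+C(s^{-a}+t)/n .$$

Multiply by $M^2s^2$ and sum over $s$. Since $a<2$,

$$\|g-m^*\|_2^2\lesssim\|g-m^*\|_n^2+(1+t)M^2/n\lesssim(1+t)\delta .$$

Together with (D.4), this proves the theorem. ∎

### D.3 Proof of Corollary 1

We use Corollary 2.4 of Yang and Zhou (2023), rescaled from the unit ball to $\Omega$. For $\beta<(r+3)/2$ and $m^*\in\mathcal F_{r,\beta}$, it provides a shallow network with $N$ units and $V(g^*)\lesssim V$ such that

$$\|g^*-m^*\|_\infty\lesssim N^{-\beta/r}\vee V^{-2\beta/(r+3-2\beta)}.$$

Take $N=n-1$ and $V=\sqrt n\,\delta_n$. Every term of (4.1) is then $O(\delta_n)$. ∎

## E Proofs of the lower bounds in Sections 4.2 and 4.3

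Call $\zeta$ an $(\alpha_1,\alpha_2)$-*test function*, where $0<\alpha_2\le1$, if it is supported in $Q$, bounded by a constant, orthogonal to affine functions, and satisfies

$$\Big|\int\zeta\,l_-\Big|\le\alpha_1\qquad\text{for all }l\in\mathcal B_0, \tag{E.1}$$

$$\Big|\int\zeta\,h_-\Big|\le\alpha_2\,|Q\cap\{h<0\}|^{1/2}\qquad\text{for all }h\in\mathcal B_L. \tag{E.2}$$

Integrals in this section are with respect to Lebesgue measure.

### E.1 What a network with small slack can express

**Lemma 6.** *Under Condition 3, every network and every such test function satisfy*

$$\Big|\int\zeta g\Big|\lesssim R\Big(\gamma\alpha_1+\gamma^{3/2}\alpha_2+\gamma\sqrt{\Lambda/n}\Big).$$

*If $L=1$, only the first term is needed.*

*Proof.* Substituting $\sigma(h)=h+h_-$ one layer at a time gives

$$g/R=\text{affine}+\sum_{\ell=1}^L\sum_k\pi_{\ell k}(h_{\ell k})_-. \tag{E.3}$$

Here $\pi_{\ell k}$ is entry $k$ of $W_{L+1}\cdots W_{\ell+1}$, so $|\pi_{\ell k}|\le\omega_{\ell k}$.

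**Step 1. Localize each unit.** Choose concentric cubes $Q_0\supset Q_1\supset\dots\supset Q_L=Q$ with equally spaced side lengths.

Every ball of fixed radius inside $Q_0$ has $\rho\ge c$, for some $c>0$ depending on the radius. To see this, apply (C.2) to $(\|f-f_0\|_1-s)/(2r)\in\mathcal B_1$, where $f_0$ and $s$ are the center and radius.

We construct nonnegative vectors $\tau_\ell$, starting from $\tau_1=0$, such that

$$h_{\ell k}=l+h'\ \text{ on }Q_{\ell-1},\qquad l\text{ affine},\quad h'\in\tau_{\ell k}\mathcal B_{\ell-1}.$$

Given this representation, define $\mu_{\ell k}$ by three cases.

1. If $h_{\ell k}\ge0$ on $Q_\ell$, put $\mu_{\ell k}=0$.
2. Otherwise, if $\|\nabla l\|\le4\tau_{\ell k}$, put $\mu_{\ell k}=5\tau_{\ell k}$.
3. Otherwise put $\mu_{\ell k}=\phi_{\ell k}$.

In the third case, start at a point of $Q_\ell$ where $h_{\ell k}<0$. Inside $Q_{\ell-1}$, the function decreases along every direction within $60^\circ$ of $-\nabla l$. It is therefore negative on a ball of fixed radius, and $\rho_{\ell k}\ge c$. In all cases,

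$$\mu_{\ell k}\le5\tau_{\ell k}+\phi_{\ell k}1\{\rho_{\ell k}\ge c\}. \tag{E.4}$$

In the last two cases, $h_{\ell k}$ agrees on $Q_\ell$ with a member of $\mu_{\ell k}\mathcal B_{\ell-1}$. If that member is negative throughout $\Omega$, raise it until its maximum is zero. We obtain

$$(h_{\ell k})_-=\text{constant}+\mu_{\ell k}(\tilde h_{\ell k})_-\quad\text{on }Q_\ell. \tag{E.5}$$

When $\mu_{\ell k}>0$, we have $\tilde h_{\ell k}\in\mathcal B_{\ell-1}\cap\mathcal B^\circ$ and $Q\cap\{\tilde h_{\ell k}\le0\}\subset\{h_{\ell k}\le0\}$. The induction continues with $\tau_{\ell+1}=|W_{\ell+1}|(\tau_\ell+\mu_\ell)$.

**Step 2. Bound the local norms.** By Cauchy–Schwarz and Lemma 3,

$$\sum_k\omega_{\ell k}\phi_{\ell k}1\{\rho_{\ell k}\ge c\}\lesssim\gamma .$$

So (C.4) and (E.4) give $\|\tau_{\ell+1}\|\le6\|\tau_\ell\|+C\gamma$. Hence, for all $\ell\le L$,

$$\|\tau_\ell\|\lesssim\gamma,\qquad\sum_k\omega_{\ell k}\mu_{\ell k}\lesssim\gamma. \tag{E.6}$$

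For $\ell\ge2$ we also have $\phi_{\ell k}\le\nu_{\ell k}\|\phi_{\ell-1}\|\lesssim\nu_{\ell k}\sqrt\gamma$. Using Lemma 3 again,

$$\sum_k\omega_{\ell k}\mu_{\ell k}\sqrt{\rho_{\ell k}}\lesssim\|\tau_\ell\|\sqrt\gamma+\sqrt\gamma\sum_k\omega_{\ell k}\nu_{\ell k}\rho_{\ell k}\lesssim\gamma^{3/2}. \tag{E.7}$$

**Step 3. Integrate against the test function.** By (E.1), (E.5) and (E.6), the first layer of (E.3) contributes $O(\gamma\alpha_1)$.

For a later unit, take $s=\alpha_2$ and split $\tilde h_-=(\tilde h+s)_-+\tilde h_-\wedge s$. Bound the first part by (E.2) and the second by its $L_2(Q)$ norm. Condition 3 and (C.2) with $E=Q$ give

$$\Big|\int\zeta\,(\tilde h_{\ell k})_-\Big|\lesssim\alpha_2\Big(\rho_{\ell k}+\frac{\Lambda+\alpha_2^{-a}}n\Big)^{1/2}\lesssim\alpha_2\sqrt{\rho_{\ell k}}+\sqrt{\Lambda/n}.$$

Summing with (E.6) and (E.7) proves the lemma. ∎

### E.2 Construction of the test functions

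**Lemma 7.** *For every large $K$, there is a test function $\zeta$ with $\alpha_1\lesssim K^{-(r+3)/2}$, and a function $m^*$ with*

$$\|m^*\|_\infty\le K^{-\beta},\qquad\Big|\int\zeta m^*\Big|\gtrsim K^{-\beta},$$

*in each of the following two forms:*

*(i) $m^*\in\mathcal F_{r,\beta}$ and $\alpha_2\lesssim K^{-r/2}$;*

*(ii) $m^*=\varphi(\|f\|^2)$ with $\varphi\in\mathcal F_{1,\beta}$, and $\alpha_2\lesssim K^{-3/2}$.*

*Proof.* We take $\zeta=K^{-2}\partial_1^2Z$, with $Z$ smooth and supported inside $Q$. Then $\zeta$ is orthogonal to affine functions. For a unit vector $w$, integration by parts gives

$$\int\zeta\,(w^\top f-b)_-=K^{-2}w_1^2\int_{\{w^\top f=b\}}Z .$$

So (E.1) holds once all hyperplane integrals of $Z$ are $O(K^{-(r-1)/2})$.

*Part (i).* Let $\chi$ be a nonzero smooth radial function supported in the ball of radius $1/2$. Choose $J\asymp K^r$ points $o_j$ on a grid of spacing $1/K$ well inside $Q$. For $\theta\in\mathbb R^J$, put

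$$Z(f)=\sum_j\theta_j\,\chi(K(f-o_j)).$$

Let $\Gamma$ be the standard Gaussian law of $\theta$.

**Step 1. The deep constraint.** Under $\Gamma$, the integral $\int\zeta q$ has standard deviation $O(J^{-1/2}\|q\|_{L_2(Q)})$ for every function $q$.

Because $\int\zeta=0$, it suffices to check (E.2) on $\mathcal B^\circ$. For $k\ge0$, let $\mathcal U_k$ consist of the restrictions of $h_-$ to $Q$, where $h\in\mathcal B^\circ$ and $|Q\cap\{h<0\}|\le2^{-k}|Q|$.

These functions are 1-Lipschitz, so they are bounded by $C2^{-k/r}$. Two of them at sup distance $s$ are at $L_2(Q)$ distance $O(2^{-k/2}s)$. Lemma 1(ii) and Dudley's inequality give

$$\mathbb E\sup_{q\in\mathcal U_k}\Big|\int\zeta q\Big|\lesssim J^{-1/2}\,2^{-k/2}\,2^{-k(1-a/2)/r}.$$

Multiply by $2^{k/2}$, sum over $k$, and apply Markov's inequality. The set $\mathcal K$ of $\theta$ for which (E.2) holds with $\alpha_2=CJ^{-1/2}$ then has $\Gamma(\mathcal K)\ge1/2$. This set is closed, convex and symmetric.

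**Step 2. The shallow constraint.** Let $\bar\chi(s)$ be the integral of $\chi$ over a hyperplane at signed distance $s$ from the origin. Then

$$K^{(r-1)/2}\int_{\{w^\top f=b\}}Z=\langle\theta,q(w,b)\rangle,\qquad q_j(w,b)=K^{-(r-1)/2}\bar\chi\big(K(b-w^\top o_j)\big).$$

The vector $q(w,b)$ has $O(K^{r-1})$ nonzero entries. It has norm $O(1)$ and is $O(K)$-Lipschitz on $\mathbb S^{r-1}\times[-\sqrt r,\sqrt r]$.

For $k\ge0$, take a net of this parameter set with mesh $2^{-k}/K$ and $O(2^{kr}J)$ points. Link each point at level $k\ge1$ to a nearest point at level $k-1$. Impose the following constraints:

- $|\langle\theta,q\rangle|\le C$ at each point of level zero;
- $|\langle\theta,q-q'\rangle|\le C(k+1)2^{-k}$ along each link at level $k$;
- $|\theta_j|\le1$ for every $j$.

By summation along links and continuity, these imply $|\langle\theta,q(w,b)\rangle|\lesssim1$ for all $(w,b)$.

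**Step 3. Satisfy both constraints with a large vector.** Each constraint in Step 2 defines a symmetric slab. A slab at level $k$ has measure at least $\exp(-Ce^{-k^2/2})$.

The Khatri–Šidák inequality states that $\Gamma(\mathcal K'\cap S)\ge\Gamma(\mathcal K')\Gamma(S)$ for every symmetric convex set $\mathcal K'$ and symmetric slab $S$. Applying it repeatedly, the intersection of $\mathcal K$ with all the slabs has measure at least

$$\tfrac12\exp\Big(-CJ-CJ\sum_k2^{kr}e^{-k^2/2}\Big)\ge e^{-C'J}.$$

The ball $\{\|\theta\|^2\le cJ\}$ has measure at most $(ec)^{J/2}$. For small $c$, the intersection therefore contains a vector with $\|\theta\|^2>cJ$.

Fix this vector and put $m^*=c'K^{-\beta}\zeta$. The bumps have disjoint supports and $|\theta_j|\le1$, so $m^*\in\mathcal F_{r,\beta}$ for small $c'$. Finally, $\int\zeta^2\asymp\|\theta\|^2/J\gtrsim1$.

*Part (ii).* Let $\chi_0\ge0$ be a nonzero smooth function supported inside $Q$. Put

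$$Z=\chi_0(f)\cos(K\|f\|^2),\qquad\varphi(s)=c'K^{-\beta}\cos(Ks).$$

For small $c'$ we have $\varphi\in\mathcal F_{1,\beta}$. For a smooth compactly supported $\chi$ on $\mathbb R^k$, Fourier inversion gives the Fresnel bound

$$\Big|\int\chi(s)e^{iK\|s\|^2}ds\Big|\lesssim K^{-k/2}\|\hat\chi\|_1 .$$

On the hyperplane $w^\top f=b$, we have $\|f\|^2=b^2+\|f-bw\|^2$. The Fresnel bound with $k=r-1$ thus gives (E.1), uniformly in the hyperplane.

Next, $\zeta=-4f_1^2\chi_0\cos(K\|f\|^2)+O(1/K)$, where $f_1$ is the first coordinate. The Fresnel bound with $k=r$ gives

$$\int\zeta\cos(K\|f\|^2)\longrightarrow-2\int f_1^2\chi_0\ne0 .$$

For $h\in\mathcal B_L$, the function $h_-$ is a difference of convex 1-Lipschitz functions. Its derivative along any line has total variation at most four. Integrating by parts twice gives $|\int\zeta h_-|\lesssim K^{-2}$. Integrating by parts once gives $|\int\zeta h_-|\lesssim K^{-1}|Q\cap\{h<0\}|$. The geometric mean of these bounds is (E.2) with $\alpha_2\lesssim K^{-3/2}$. ∎

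### E.3 Proofs of Theorems 2 and 3

Let $K=M\delta_n^{-1/(2\beta)}$, where $M$ is a large constant, and take $c_1\ge M^{4\beta}$. Then $\sqrt{n/p}\le K^{-2\beta}$.

Choose $(\zeta,m^*)$ from Lemma 7(i) for Theorem 2 and from Lemma 7(ii) for Theorem 3. Write $\alpha_2\lesssim K^{-k/2}$, where $k=r$ in the first case and $k=3$ in the second.

Apply Lemma 5 with $g^*=0$. For large $n$, we have $\delta\le3K^{-2\beta}$. By Lemma 6, for all widths and all $\lambda\ge0$,

$$K^\beta\Big|\int\zeta g\Big|\lesssim\Big(\frac n{K^{2\beta+r+3}}\Big)^{1/2}+1\{L\ge2\}\Big(\frac n{K^{4\beta+k}}\Big)^{1/2}+K^{-\beta}\sqrt\Lambda .$$

The implied constant does not depend on $M$. By the definition of $\delta_n$, the first two terms can be made arbitrarily small by increasing $M$. The third tends to zero as $n\to\infty$.

Since $|\int\zeta m^*|\gtrsim K^{-\beta}$, it follows that $|\int\zeta(g-m^*)|\gtrsim K^{-\beta}$. Cauchy–Schwarz and Condition 3 give $\|g-m^*\|_2\gtrsim K^{-\beta}$.

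By (D.4), replacing $g$ with $\hat m$ changes this norm by $O(K^{-2\beta})$. Therefore

$$\|\hat m-m^*\|_2^2\gtrsim K^{-2\beta}\asymp\delta_n .\qquad∎$$
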